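# Vanishing Average Regret for Sleeping Experts and Bandits in Time $2^{o(n)}$ at a Near-Optimal Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider sleeping experts and bandits with $n$ actions, where an adaptive adversary controls both availability and rewards and the benchmark is the best ordering. Known methods for this problem either search exhaustively over orderings or need superpolynomially many rounds. We give an algorithm that does neither. For arbitrary awake sets and large $n$, it takes time $\exp(n/\exp((\ln n)^{1/11}))$ per round. Its average regret is $o(1)$ after $n^{1+o(1)}$ rounds with full information, and after $n^{2+o(1)}$ rounds with bandit feedback. Both horizons are optimal up to the factor $n^{o(1)}$. When at most $K$ actions are awake, for fixed $K,\varepsilon,\delta$, it reaches average regret $\varepsilon$ after $O(n^{1+\delta})$ rounds in time $\exp(n^{1-c})$, where $c=\Omega(\delta\varepsilon^3/\log^9K)$. Under the randomized exponential time hypothesis, no algorithm that selects an ordering before seeing the awake set can match these bounds at small $\varepsilon$.

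**Keywords** Online algorithms · Sleeping experts · Regret · Computational–statistical trade-offs

## 1 Introduction

In the sleeping experts problem, only some of the $n$ actions can be played in a given round. Kleinberg, Niculescu-Mizil and Sharma (2010) proposed to compare the learner with the best *ordering* of the actions, where an ordering plays its highest ranked awake action. For adversarial availability and rewards, they showed that the optimal regret over $T$ rounds is $\Theta(\sqrt{Tn\log n})$ with full information and $\tilde\Theta(n\sqrt T)$ with bandit feedback. So about $n$ rounds, or $n^2$ for bandits, are necessary and sufficient to make the average regret small.

Their algorithms keep a weight for every ordering, and their main open question concerns the cost of doing so. A polynomial-time solution is now considered unlikely, since it would learn DNF formulas (Kanade & Steinke, 2014). This leaves open whether exhaustive search is needed. Dynamic programming over prefixes lowers the cost from $n!$ to roughly $2^n$. Approximating polynomials save more time on the closely related problem of learning disjunctions, but they use $\exp(n^{\Omega(1)})$ examples. We know of no earlier algorithm that combines time $2^{o(n)}$ with a polynomial horizon for arbitrary awake sets.

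We give such an algorithm, and its horizon is nearly optimal. In time $\exp(n/\exp((\ln n)^{1/11}))$ per round, it reaches average regret $(\ln n)^{-1/40}$ after $n^{1+o(1)}$ rounds, or $n^{2+o(1)}$ rounds for bandits. The full-information bound carries over to distribution-free agnostic learning of decision lists and disjunctions.

The gain is easiest to see when at most $K$ actions are awake. For fixed accuracy and horizon $O(n^{1+\delta})$, our running time is $\exp(n^{1-c})$ with $1/c$ polylogarithmic in $K$. In the known trade-offs for general constraints on $K$ variables, $1/c$ is linear in $K$. Replacing the constraints by approximating polynomials reduces their arity only to order $\sqrt K$.

The proof is built on *local leaders*. These are awake actions that outrank all their awake neighbors in a sparse graph, which records who is often awake with whom. The best awake action is always a local leader. Given a short advice string, actions that are far apart in the graph can be treated as independent, on average over the rounds. We use this to find a rank cutoff that typically admits at least one leader and only $O(1/\varepsilon)$ of them. Inclusion–exclusion then expresses the ordering's choice as a sum of terms, each depending on a small part of the ordering. We learn these parts separately.

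We also prove two conditional lower bounds. Kleinberg et al. showed that algorithms which sample an ordering independently of the awake set cannot be efficient unless RP = NP. Under the randomized exponential time hypothesis, such algorithms need time $\exp(n/\mathrm{polylog}\,n)$, which is more than ours. Under a hypothesis on noisy XOR, no algorithm at all has vanishing average regret at a polynomial horizon in time $\exp(O(n^{1-c}))$ for a fixed $c>0$.

Our guarantee has the form $\varepsilon T$; we do not obtain a $\sqrt T$ rate. The constants are large, and the results are asymptotic.

### 1.1 Terminology and Conventions

In round $t$ the adversary, knowing the past, selects a nonempty set $A_t\subseteq[n]$ and rewards $r_t\in[0,1]^{A_t}$. The learner sees $A_t$ and plays some $x_t\in A_t$. It then observes $r_t$ in the *best expert* setting, and only $r_t(x_t)$ in the *bandit* setting. The horizon $T$ is known.

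An ordering $\sigma$ gives the actions distinct ranks $z_i\in[n]$, and smaller ranks are better. The best ranked member of $A$ is $\sigma(A)$. The regret is

$$\mathbb E\Big[\max_\sigma\sum_{t=1}^T r_t(\sigma(A_t))-\sum_{t=1}^T r_t(x_t)\Big].$$

We write $\log$ for $\log_2$ and $\mathbf 1_i$ for the $i$-th unit vector. The *neighborhood* of a vertex includes the vertex. A *word* has $O(\log n)$ bits. Running time counts operations on real numbers, including exponentiation.

Hedge with rate $\eta$ starts from the uniform distribution $P_1$ on a finite set, and after a payoff function $f_j$ it sets $P_{j+1}\propto P_je^{\eta f_j}$. Suppose a fraction $p$ of the experts receive the same payoffs as $\theta$. The standard analysis (Cesa-Bianchi & Lugosi, 2006) gives

$$\sum_j\big(f_j(\theta)-\mathbb E_{P_j}f_j\big)\le\frac{\ln(1/p)}{\eta}+\frac\eta2\sum_j\|f_j\|_\infty^2 .\tag{1}$$

If $\eta\|f_j\|_\infty\le1$ for all $j$, the last term may be replaced by $\eta\sum_j\mathbb E_{P_j}f_j^2$.

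### 1.2 Related Work

*Computing with sleeping experts.* Kanade and Steinke (2014) reduced agnostic learning of disjunctions, and hence learning of DNF, to sleeping experts. Learning DNF is hard under average-case assumptions (Daniely & Shalev-Shwartz, 2016) and lattice assumptions (Vardi, 2026). Hazan, Kale and Shalev-Shwartz (2012) obtained nearly optimal regret in polynomial time when two actions are awake. Emamjomeh-Zadeh et al. (2021) gave efficient algorithms that lose a multiplicative factor against the best ordering.

*Agnostic learning of disjunctions.* Polynomial regression uses $2^{\tilde O(\sqrt n)}$ time and examples (Kalai et al., 2008). Diakonikolas, Kane and Ren (2025) improved both to $2^{\tilde O(n^{1/3})}$. These algorithms are much faster than ours and use far more data. Our Lemma 4 adapts to orderings their step of discarding many coordinates at once, an idea that goes back to Babai, Frankl and Simon (1986).

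*Trading time for data.* Random constraints of arity $k$ can be strongly refuted in time $n^{O(\ell)}$ once there are about $n(n/\ell)^{k/2-1}$ of them (Raghavendra, Rao & Schramm, 2017; Hsieh, Kothari & Mohanty, 2023; Schmidhuber & Hastings, 2026). This trade-off is essentially optimal for sum-of-squares proofs (Kothari et al., 2017). Daniely, Linial and Shalev-Shwartz (2013) used random constraints to prove lower bounds for improper learning, and Theorem 12 follows their approach.

*Techniques.* Guessing the values of a random sample of variables is the method of Arora, Karger and Karpinski (1999), extended to sparser instances by Fotakis, Lampis and Paschos (2016). Related arguments appear in Katz and Trevisan (2000) and in correlation rounding (Barak, Raghavendra & Steurer, 2011). Lemma 9 is an online form of this idea. We also use truncated inclusion–exclusion (see Linial & Nisan, 1990), importance weighting (Auer et al., 2002), and a distance penalty in the style of Cutkosky and Orabona (2018).

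## 2 Upper Bound (Algorithm: HLL)

The algorithm is called **H**edge over **L**ocal **L**eaders (HLL). It runs one instance of Hedge for each *key* $\kappa$, over a common set $\Theta$ of experts. In round $t$, expert $\theta$ proposes a vector $g_t^\kappa(\theta)\in\mathbb R^{A_t}$ to instance $\kappa$. Section 2.4 defines the keys, the experts and the proposals.

The combined proposal need not be a probability vector, so we penalize it by

$$D(g)=\max\Big\{\|g\|_1-1,\;1-\sum_ig_i\Big\}.$$

This function is convex, is $1$-Lipschitz in $\ell_1$, and vanishes on probability vectors. Let $p(g)$ be the normalized positive part of $g$, or the uniform distribution if that part is zero. A direct calculation gives $\|g-p(g)\|_1=D(g)$.

```
for t = 1 to T do
    Receive A_t
    For each key κ, let ĝ_t^κ be the mean of g_t^κ(θ) under instance κ
    ĝ_t ← Σ_κ ĝ_t^κ ;   ∇_t ← a subgradient of D at ĝ_t
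    Draw x_t from p_t = (1−ε) p(ĝ_t) + ε Uniform(A_t)
    Experts: r̃_t ← r_t      Bandits: r̃_t ← (r_t(x_t)/p_t(x_t)) 1_{x_t}
    Give each instance κ the payoff θ ↦ ⟨r̃_t − ∇_t , g_t^κ(θ)⟩
end
```

Algorithm 1: The HLL algorithm.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $n\ge3$ and $B,K\ge2$ be integers, let $0<\varepsilon\le1/2$, and suppose that*

$$\Gamma:=(BK\ln n)^{C\varepsilon^{-3}\log^9K}\le n .$$

*Assume either that $|A_t|\le K$ for all $t$, or that $K\ge B^2$. In the best expert setting put $\alpha=1$. In the bandit setting let $\alpha\le n$ be a known bound on $|A_t|$. For every $T\ge\alpha n\Gamma$, HLL with suitable parameters and restarts has regret at most $\varepsilon T$ and takes time $n^{O(n/B)}$ per round.*

**Corollary 2** *Fix $K\ge2$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$, and suppose at most $K$ actions are awake in each round. For large $n$, regret $\varepsilon T$ is achievable in time $\exp(n^{1-c})$ per round, where $c=\Omega(\delta\varepsilon^3/\log^9K)$. This holds for all $T\ge n^{1+\delta}$ with experts and all $T\ge Kn^{1+\delta}$ with bandits.*

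*Proof* Take $c=\delta\varepsilon^3/(3C\log^9K)$ and $B=\lceil n^{2c}\rceil$. For large $n$ we have $BK\ln n\le n^{3c}$, so $\Gamma\le n^\delta$. □

**Corollary 3** *For arbitrary awake sets and large $n$, regret $T/(\ln n)^{1/40}$ is achievable in time $\exp(n/\exp((\ln n)^{1/11}))$ per round. This holds for all $T\ge n^{1+o(1)}$ with experts and all $T\ge n^{2+o(1)}$ with bandits.*

*Proof* Take $B=\lceil\exp(2(\ln n)^{1/11})\rceil$, $K=B^2$ and $\varepsilon=(\ln n)^{-1/40}$. Then $\ln\Gamma=O((\ln n)^{3/40+10/11})=o(\ln n)$. □

*Remarks for decision lists* Given $N$ Boolean variables, create an action for each pair of a literal and an output bit, counting the constant "true" as a literal. An action is awake when its literal holds, and earns $1$ when its bit equals the label. Every decision list, and so every disjunction, is realized by an ordering of these $4N+2$ actions.

Run HLL on independent examples and freeze it at a uniformly random round. By Corollary 3, this gives a randomized predictor with expected excess error $o(1)$ under any distribution. It uses $N^{1+o(1)}$ examples and time $\exp(O(N/\exp((\ln N)^{1/11})))$.

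The rest of this section proves Theorem 1. It suffices to prove regret $33\varepsilon T$, since rescaling $\varepsilon$ only changes $C$. By restarting, we may assume that $\alpha n\Gamma\le T\le4n^3$. Set

$$d=\lceil800/\varepsilon\rceil,\qquad L=3\lceil\log_{3/2}\log K\rceil,\qquad Q=\lceil B\ln n\rceil K^{8d},\qquad m=\lceil KT/n\rceil .$$

Let $d_k=2$ for $k<L$, and let $d_L=d$. Starting from $\Delta_0=1$, define for $0\le k\le L$

$$R_k=Q\Delta_k,\qquad F_k=KR_k^{2d_k-1},\qquad \Delta_{k+1}=QR_k^{2d_k-1}.$$

Then $\Delta_k=Q^{2\cdot3^k-2}$ for $k\le L$, and $\Delta:=\Delta_{L+1}\le Q^{4d3^L}$. Also $3^L\le27\log^9K$. So for any absolute constant $C_0$, a large enough $C$ ensures that

$$\Delta^{C_0d}\le\Gamma\le n.\tag{2}$$

In particular $K\le\Delta\le n/B$, and $R_k\le m$ for all $k\le L$.

In Sections 2.1–2.3, the sequence $A_1,\dots,A_T$ and the ordering $\sigma$ are fixed and arbitrary. Advice may depend on both. The procedures that read the advice see the awake sets one at a time and have no other access to $\sigma$.

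### 2.1 Shortlists and Local Leaders

We first reduce each awake set to at most $K$ candidates. Put action $i$ in *block* $\lceil z_iB/n\rceil\in[B]$.

The advice for this step is a set $M\subseteq[T]$. Every action has a tag, initially $1$. The *shortlist* $X_t$ consists of the $\min\{K,|A_t|\}$ awake actions with the smallest tags, with ties broken by index. Let $b_t$ be the largest tag in $X_t$. If $t\in M$, every tag in $X_t$ increases by one at the end of the round.

**Lemma 4** *There is a set $M$ with $|M|\le n/B$ such that $b_t\le B$ for all $t$, and for every $t\notin M$ the action $\sigma(A_t)$ lies in $X_t$ or in block $b_t$.*

*Proof* Put $t$ in $M$ exactly when $|A_t|>K$ and the block of $\sigma(A_t)$ exceeds $b_t$. In such a round, the block of every member of $X_t$ exceeds its tag. By induction, no tag ever exceeds the block of its action.

Each round of $M$ raises the sum of the tags by $K$, so $|M|\le nB/K$. This is at most $n/B$ if $K\ge B^2$. If all awake sets have size at most $K$, then $M$ is empty.

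Finally, suppose $t\notin M$ and $\sigma(A_t)\notin X_t$. The tag of $\sigma(A_t)$ is at least $b_t$ and its block is at most $b_t$. Hence its block is $b_t$. □

Next, replace an action by a fresh *copy* whenever it has appeared in $m$ shortlists. At most $n+KT/m\le2n$ copies are created. We number them in order of creation by elements of $V=[2n]$, and regard $X_t$ as a set of copies.

A copy inherits the rank of its action, and unused indices get rank $1$. Thus $z$ becomes an element of $\Omega=[n]^V$ that is injective on each $X_t$.

**Definition 5** Let $G_0^t$ be the edgeless graph on $V$. For $0\le k\le L$, two distinct copies are adjacent in $G_{k+1}^t$ if

- they are within distance two in $G_k^t$, or
- they appear together in at least $m/F_k$ of the sets $X_1,\dots,X_t$.

For $y\in\Omega$, a copy $v\in X_t$ is a *$k$-leader with cutoff $s$* if $y_v\le s$ and $y_v<y_u$ for every $u\in X_t$ adjacent to $v$ in $G_k^t$. We write $e^t_{k,s,v}(y)$ for the indicator of this event.

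The graphs grow with both $k$ and $t$. The $k$-leaders form an independent set of $G_k^t$, and every $(k+1)$-leader is a $k$-leader.

**Lemma 6** *Neighborhoods in $G_k^t$ have size at most $\Delta_k$. Any two copies $u\ne v$ have fewer than $m/F_k$ rounds $t$ in which both lie in $X_t$ and are nonadjacent in $G_{k+1}^t$.*

*Proof* A copy lies in at most $m$ shortlists, so it meets at most $KF_k$ other copies $m/F_k$ or more times. The first claim follows by induction from $\Delta_k^2+KF_k\le\Delta_{k+1}$. The second is immediate from the definition. □

Let $N_{t,s}(y)$ be the number of $(L+1)$-leaders with cutoff $s$ in round $t$. We measure the quality of a cutoff by

$$\mathrm{err}_{t,s}(y)=\mathbf 1\{N_{t,s}(y)=0\}+\binom{N_{t,s}(y)}{d}.$$

This quantity is always at most $K^d$.

### 2.2 Choosing a Cutoff

In this subsection we fix a round and drop the index $t$. All graphs are restricted to the shortlist $X$.

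The next lemma is the source of the polylogarithmic dependence on $K$. Suppose distant leaders are nearly uncorrelated, and there is a fair chance that nothing meets the cutoff. Then every three levels reduce the expected number of leaders to roughly its $2/3$ power.

**Lemma 7** *Let $y\in\Omega$ be random, fix $s$, and put $p_{k,v}=\mathbb E\,e_{k,s,v}(y)$. Suppose that $\mathbb P[\min_{v\in X}y_v>s]\ge\varepsilon$. Suppose also that for all $k<L$ and all distinct $u,v\in X$ nonadjacent in $G_{k+1}$,*

$$\mathbb E[e_{k,s,u}(y)\,e_{k,s,v}(y)]\le p_{k,u}\,p_{k,v}+K^{-2}.$$

*Then $\sum_vp_{L,v}\le128/\varepsilon$.*

*Proof* Write $\lambda_k=\sum_vp_{k,v}$. We claim that for $w\ge1$ and $k+3\le L$,

$$\lambda_k\le w/\varepsilon\quad\Longrightarrow\quad\lambda_{k+3}\le4w^{2/3}/\varepsilon.\tag{3}$$

Call $v$ *heavy* if the sum of $p_{k,u}$ over its neighborhood in $G_{k+2}$ exceeds $w^{1/3}$, and *light* otherwise.

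Distinct $(k+3)$-leaders are nonadjacent in $G_{k+3}$, so their neighborhoods in $G_{k+2}$ are disjoint. Hence, for every $y$, at most $\lambda_k/w^{1/3}\le w^{2/3}/\varepsilon$ of them are heavy.

Let $Y$ count the light $(k+1)$-leaders, and let $\mu=\mathbb EY$. For distinct light $u,v$, we bound the probability that both are $(k+1)$-leaders.

1. If they are adjacent in $G_{k+1}$, it is zero.
2. If they are adjacent in $G_{k+2}$ but not in $G_{k+1}$, it is at most the probability that both are $k$-leaders. This is at most $p_{k,u}p_{k,v}+K^{-2}$. By lightness, the products $p_{k,u}p_{k,v}$ sum to at most $w^{4/3}/\varepsilon$ over such ordered pairs.
3. If they are nonadjacent in $G_{k+2}$, it is at most $p_{k+1,u}p_{k+1,v}+K^{-2}$. These products sum to at most $\mu^2$.

It follows that $\mathrm{Var}\,Y\le\mu+w^{4/3}/\varepsilon+1$. Since $\mathbb P[Y=0]\ge\varepsilon$, we also have $\mathrm{Var}\,Y\ge\varepsilon\mu^2$. Therefore $\varepsilon\mu^2\le\mu+2w^{4/3}/\varepsilon$, which gives $\mu\le(1+\sqrt2\,w^{2/3})/\varepsilon$.

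Every light $(k+3)$-leader is counted by $Y$. Adding the bound for the heavy ones proves (3).

Start from $w=64K$, which is valid because $\lambda_0\le K$. Iterating (3) gives $\lambda_{3j}\le64K^{(2/3)^j}/\varepsilon$. For $j=L/3$ we have $K^{(2/3)^j}\le2$. □

Our ordering is fixed rather than random. We therefore turn Lemma 7 into an inequality that holds for each ordering separately.

A *forecast* is any array of numbers $\pi_{k,s,v}\in[0,1]$, indexed by $0\le k\le L$, $s\in[n]$ and $v\in X$. Its *cutoff* $s^*$ is the least $s$ with $\sum_v\pi_{L,s,v}>128/\varepsilon+1$, or $n$ if there is no such $s$.

A *test* is a triple $(k,s,I)$, where $k\le L$ and $I\subseteq X$ is a nonempty independent set of $G_{k+1}$ with $|I|\le d_k$. Its *discrepancy* is

$$\varphi_{k,s,I}(y)=\prod_{v\in I}e_{k,s,v}(y)-\prod_{v\in I}\pi_{k,s,v}.$$

**Lemma 8** *Let $W=K^{2d}/\varepsilon$. Given any forecast, one can deterministically compute, in time $n^{O(K)}$, coefficients $\gamma_{k,s,I}$ with $\sum|\gamma_{k,s,I}|\le W$ such that every $y$ injective on $X$ satisfies*

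$$\mathrm{err}_{s^*}(y)\le4\varepsilon+\sum_{(k,s,I)}\gamma_{k,s,I}\,\varphi_{k,s,I}(y).\tag{4}$$

*Proof* Put $\tau=\varepsilon K^{-d}$. Let $y$ be random and injective on $X$, and suppose that $|\mathbb E\varphi_{k,s,I}|\le\tau$ for every test. We first show that $\mathbb E\,\mathrm{err}_{s^*}\le3\varepsilon$.

The singleton tests show that each $\pi_{k,s,v}$ is within $\tau$ of $\mathbb Ee_{k,s,v}$. Hence every test satisfies

$$\mathbb E\prod_{v\in I}e_{k,s,v}\le\prod_{v\in I}\mathbb Ee_{k,s,v}+(|I|+1)\tau.\tag{5}$$

As $3\tau\le K^{-2}$, the pair condition of Lemma 7 holds. Let $\lambda(s)=\sum_v\mathbb Ee_{L,s,v}$, with $\lambda(0)=0$.

The best ranked member of $X$ is a leader at every level once it meets the cutoff. So $N_{s^*}=0$ exactly when $\min_vy_v>s^*$. If $s^*=n$, this cannot happen. Otherwise $\lambda(s^*)>128/\varepsilon$, and by Lemma 7 it has probability less than $\varepsilon$.

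By the minimality of $s^*$ we have $\lambda(s^*-1)\le128/\varepsilon+2$. At most one member of $X$ has rank exactly $s^*$, so $\lambda(s^*)\le128/\varepsilon+3\le130/\varepsilon$.

Any $d$ of the $(L+1)$-leaders are $L$-leaders and form an independent set of $G_{L+1}$. By (5),

$$\mathbb E\binom{N_{s^*}}d\le\frac{(130/\varepsilon)^d}{d!}+\binom Kd(d+1)\tau\le2^{-d}+\varepsilon\le2\varepsilon .$$

Thus $\mathbb E\,\mathrm{err}_{s^*}\le3\varepsilon$.

Now consider a zero-sum game. The maximizer picks an injective $y\in[n]^X$, and the minimizer picks a test and a sign. The payoff is $\mathrm{err}_{s^*}(y)\pm W\varphi_{k,s,I}(y)$.

Against any mixed strategy, the minimizer can hold the expected payoff to $3\varepsilon$. If all expected discrepancies are at most $\tau$ in absolute value, this is what we just proved. Otherwise it follows from $\mathrm{err}_{s^*}\le K^d=W\tau$.

By the minimax theorem, the value of the game is at most $3\varepsilon$. Multiplicative weights finds a mixed strategy for the minimizer that guarantees $4\varepsilon$, in time polynomial in the size of the game and in $W/\varepsilon\le n$ (Freund & Schapire, 1999). This strategy supplies the coefficients in (4). □

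### 2.3 Forecasts from Short Advice

It remains to produce forecasts for which the sum in (4), evaluated at the true ranks $z$, is small on average over the rounds.

**Lemma 9** *There is a deterministic decoder that reads an advice string and $X_1,\dots,X_t$, and outputs a cutoff $s_t$ in time $n^{O(n/B)}$. For every sequence of shortlists and every ordering, some advice string of at most $3n/B$ words gives*

$$\sum_{t=1}^T\mathrm{err}_{t,s_t}(z)\le15\varepsilon T.$$

*Proof* We choose the advice at random and show that some outcome works.

*The advice.* For each level $k\le L$ and copy $v$, divide the rounds with $v\in X_t$ into consecutive *batches* of length $\lceil m/R_k\rceil$. There are at most $R_k$ of them. A batch *closes* at the end of the round in which it becomes full, or after round $T$ if it never does. Batches that close together are ordered by copy and level. The closing order depends only on the shortlists.

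Give each level-$k$ batch $\beta$ an independent Bernoulli variable $\xi_\beta$ with mean $q_k=R_k^{-2}$. Suppose $\xi_\beta=1$ and $\beta$ belongs to copy $v$. Then the advice names $\beta$ and lists the true ranks on the level-$k$ neighborhood of $v$ at closing time. These ranks determine $e^t_{k,s,v}(z)$ for all $t\in\beta$ and all $s$.

An entry has at most $2\Delta_k$ words. The expected length of the advice is therefore at most

$$\sum_{k=0}^L2n\cdot R_k\cdot q_k\cdot2\Delta_k=\frac{4(L+1)n}{Q}\le\frac nB .$$

*The decoder.* For each pair $(k,v)$ the decoder runs Hedge on $\Omega$, with a rate $\eta_k$ fixed below. It updates this instance only when a batch of $(k,v)$ closes. In round $t$, it lets $\pi^t_{k,s,v}$ be the mean of $e^t_{k,s,v}$ under this instance. It outputs the cutoff $s_t$ of this forecast and computes the coefficients $\gamma^t$ of Lemma 8.

When a batch $\beta$ of $(k,v)$ closes, the instance receives the payoff

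$$\psi_\beta(y)=\sum_{t\in\beta}\ \sum_{s,\ I\ni v}\gamma^t_{k,s,I}\;e^t_{k,s,v}(y)\prod_{u\in I\setminus\{v\}}\omega_u .$$

The inner sum is over the level-$k$ tests of round $t$. Writing $\beta'$ for the batch of $(k,u)$ that contains $t$, we set

$$\omega_u=\begin{cases}(\xi_{\beta'}/q_k)\,e^t_{k,s,u}(z)&\text{if $\beta'$ closed before $\beta$},\\ \pi^t_{k,s,u}&\text{otherwise.}\end{cases}$$

The decoder can compute $\psi_\beta$ from the advice. It ignores malformed entries, so it is defined on every string.

All payoffs of instance $(k,v)$ depend only on the coordinates in the level-$k$ neighborhood of $v$. The instance can thus be stored as a table with at most $n^{\Delta_k}$ entries, extended as the neighborhood grows. Together with Lemma 8, this gives the running time.

*Discrepancy equals regret in expectation.* Let $P_\beta$ be the distribution used during batch $\beta$. Then

$$\psi_\beta(z)-\mathbb E_{P_\beta}\psi_\beta=\sum_{t\in\beta}\ \sum_{s,\ I\ni v}\gamma^t_{k,s,I}\big(e^t_{k,s,v}(z)-\pi^t_{k,s,v}\big)\prod_{u\in I\setminus\{v\}}\omega_u .$$

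Fix a round $t$ and a test $(k,s,I)$. Condition on the variables $\xi$ of all batches that closed before round $t$. This fixes $\gamma^t$ and $\pi^t$. The variables of the level-$k$ batches containing $t$ remain independent with mean $q_k$. Taking their expectation therefore replaces each factor $\xi_{\beta'}/q_k$ by $1$.

Now sum over $v\in I$ in closing order. The sum telescopes to $\gamma^t_{k,s,I}\varphi^t_{k,s,I}(z)$. Hence

$$\mathbb E\sum_t\sum_{(k,s,I)}\gamma^t_{k,s,I}\varphi^t_{k,s,I}(z)=\mathbb E\sum_\beta\big(\psi_\beta(z)-\mathbb E_{P_\beta}\psi_\beta\big).\tag{6}$$

*The size of the payoffs.* Fix a batch $\beta$ of $(k,v)$. For $t\in\beta$ and a set $I\ni v$ occurring in a level-$k$ test, let $Z_{t,I}$ be the product of the factors $\xi_{\beta'}/q_k$ in the corresponding term. Then

$$\|\psi_\beta\|_\infty\le W\sum_{t\in\beta}\sum_IZ_{t,I}.$$

The index set of this sum is deterministic and has at most $K^d$ sets per round.

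If $I\cap I'=\{v\}$, then $\mathbb E[Z_{t,I}Z_{t',I'}]=1$. In every case this expectation is at most $q_k^{1-d_k}$.

Suppose $I$ and $I'$ share some $u\ne v$. Then $u\in X_t$, and in round $t'$ the copies $u$ and $v$ are shortlisted and nonadjacent in $G^{t'}_{k+1}$. For fixed $t$, Lemma 6 leaves at most $Km/F_k$ such rounds $t'$. Since $(Km/F_k)\,q_k^{1-d_k}=m/R_k$ and $R_k\le m$, we obtain

$$\mathbb E\|\psi_\beta\|_\infty^2\le W^2K^{2d}\,|\beta|\Big(|\beta|+\frac m{R_k}\Big)\le\frac{8W^2K^{2d}m^2}{R_k^2}.$$

*Summing up.* At least an $n^{-\Delta_k}$ fraction of $\Omega$ agrees with $z$ on the final neighborhood of $v$. By (1), instance $(k,v)$ contributes at most

$$\frac{\Delta_k\ln n}{\eta_k}+\frac{4\eta_kW^2K^{2d}m^2}{R_k}$$

to the right side of (6). We choose $\eta_k$ to minimize this expression, which then equals $4WK^dm\sqrt{(\ln n)/Q}$.

There are $2n(L+1)$ instances, and $nm\le2KT$. So (6) is at most

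$$16(L+1)K^{3d+1}\varepsilon^{-1}\,T\sqrt{(\ln n)/Q}\le\varepsilon T,$$

where we used $L+1\le K^3$, $Q\ge K^{8d}\ln n$ and $d\ge800/\varepsilon$.

By (4), it follows that $\mathbb E\sum_t\mathrm{err}_{t,s_t}(z)\le5\varepsilon T$. Both this sum and the length of the advice are nonnegative. By Markov's inequality, with positive probability each is at most three times the bound on its mean. □

### 2.4 Best Expert and Multi-Armed Bandit Settings

We can now define the objects used by Algorithm 1. An expert is a tuple $\theta=(M,a,\zeta,y)$, where

- $M\subseteq[T]$ has at most $n/B$ elements;
- $a$ is an advice string of at most $3n/B$ words;
- $\zeta$ assigns ranks to at most $\lceil n/B\rceil$ actions;
- $y\in\Omega$.

There are $n^{O(n/B)}$ choices of $(M,a,\zeta)$, and $\ln|\Theta|=O(n\ln n)$. From $M$, $a$ and $A_1,\dots,A_t$, an expert computes its own $X_t$, $b_t$, graphs and cutoff $s_t$.

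For nonempty $I\subseteq X_t$, take the *worst* ranked member of $I$ under $y$. Compare it with the awake actions ranked by $\zeta$, and let $i_t(I)\in A_t$ be the best of them all. Ties are broken by index.

Divide $V$ into $H=dB\Delta$ buckets, each of size at most $3n/H$. This is possible because $H\le n$ by (2). A key is a pair $\kappa=(b,\mathcal S)$, where $b\in[B]$ and $\mathcal S$ is a nonempty set of at most $d$ buckets. There are at most $BH^d$ keys. The proposal of $\theta$ is

$$g_t^{(b,\mathcal S)}(\theta)=\mathbf 1\{b_t=b\}\sum_I(-1)^{|I|-1}\Big(\prod_{v\in I}e^t_{L+1,s_t,v}(y)\Big)\mathbf 1_{i_t(I)} .$$

The sum is over the sets $I\subseteq X_t$ of size at most $d$ that meet exactly the buckets in $\mathcal S$. Each proposal has $\ell_1$ norm at most $K^d$.

**Lemma 10** *For every sequence of awake sets and every ordering $\sigma$, there are experts $\theta_\kappa$ such that $g_t^*=\sum_\kappa g_t^\kappa(\theta_\kappa)$ satisfies*

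$$\sum_{t=1}^T\|g_t^*-\mathbf 1_{\sigma(A_t)}\|_1\le15\varepsilon T+2n/B.$$

*Proof* For every key, take $M$ from Lemma 4, $a$ from Lemma 9, and $y=z$. For the key $(b,\mathcal S)$, let $\zeta$ give the true ranks of block $b$.

Fix $t$, and let $v_1,\dots,v_N$ be the $(L+1)$-leaders with cutoff $s_t$, listed from best to worst. If $N=0$, then $g_t^*=0$ and the distance is $1=\mathrm{err}_{t,s_t}(z)$.

Otherwise, group the sets $I$ by their worst member. The total coefficient belonging to $v_j$ is $\sum_{h=0}^{d-1}(-1)^h\binom{j-1}h$. This equals $1$ for $j=1$, and $(-1)^{d-1}\binom{j-2}{d-1}$ for $j\ge2$. Therefore

$$\|g_t^*-\mathbf 1_{i_t(\{v_1\})}\|_1\le\sum_{j=2}^N\binom{j-2}{d-1}=\binom{N-1}d\le\mathrm{err}_{t,s_t}(z).$$

The copy $v_1$ is the best member of $X_t$. By Lemma 4, $i_t(\{v_1\})=\sigma(A_t)$ whenever $t\notin M$. Each round of $M$ adds at most $2$ to the distance. Summing over $t$ and applying Lemma 9 completes the proof. □

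*Proof of Theorem 1:* We begin with the running time. Fix a key $(b,\mathcal S)$ and a triple $(M,a,\zeta)$. The proposals up to round $t$ depend on $y$ only through the neighborhoods, in $G_{L+1}^t$, of the copies in the buckets of $\mathcal S$. These contain at most $d\cdot(3n/H)\cdot\Delta=3n/B$ coordinates.

So $\hat g_t^\kappa$ can be computed by enumerating the triples and the values of these coordinates. Each choice is weighted by its number of extensions to $\Omega$. By (2) there are at most $n$ keys, so a round takes time $n^{O(n/B)}$.

We turn to the regret. Fix a key, and let $f_t(\theta)=\langle\tilde r_t-\nabla_t,g_t^\kappa(\theta)\rangle$ be its payoff. Given the past, $A_t$ and $r_t$, the mean of this payoff is $\bar f_t(\theta)=\langle r_t-\nabla_t,g_t^\kappa(\theta)\rangle$.

Put $\rho=2K^d/\varepsilon$. We have $\|\nabla_t\|_\infty\le1$, and in the bandit setting $p_t(i)\ge\varepsilon/\alpha$. So in both settings $|f_t(\theta)|\le\alpha\rho$, and the conditional second moment of $f_t(\theta)$ is at most $\alpha\rho^2$.

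Use the rate $\eta=\rho^{-1}\sqrt{\ln|\Theta|/(\alpha T)}$. By (2), it satisfies $2\eta\alpha\rho\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives, for each $\theta$,

$$\mathbb E\exp\Big(\eta\sum_t\big(\bar f_t(\theta)-f_t(\theta)\big)\Big)\le\exp(\eta^2\alpha\rho^2T).$$

Summing over $\theta$ and applying Jensen's inequality yields

$$\mathbb E\max_\theta\sum_t\big(\bar f_t(\theta)-f_t(\theta)\big)\le\frac{\ln|\Theta|}{\eta}+\eta\alpha\rho^2T.$$

The second form of (1) bounds the expected regret of Hedge on the payoffs $f_t$ by the same quantity. Adding the two bounds gives

$$\mathbb E\max_\theta\sum_t\langle r_t-\nabla_t,\;g_t^\kappa(\theta)-\hat g_t^\kappa\rangle\le4\rho\sqrt{\alpha T\ln|\Theta|}.\tag{7}$$

Let $u_t(g)=\langle r_t,g\rangle-D(g)$. This function is concave, and $r_t-\nabla_t$ is a supergradient at $\hat g_t$. The properties of $D$ give

$$\langle r_t,p_t\rangle\ge u_t(\hat g_t)-\varepsilon,\qquad u_t(g)\ge r_t(i)-2\|g-\mathbf 1_i\|_1\quad\text{for all }i\in A_t.$$

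Apply Lemma 10 to the realized awake sets and the best ordering in hindsight. The experts $\theta_\kappa$ then depend on the whole play, which is allowed because the maximum in (7) is inside the expectation. By concavity,

$$u_t(g_t^*)-u_t(\hat g_t)\le\sum_\kappa\langle r_t-\nabla_t,\;g_t^\kappa(\theta_\kappa)-\hat g_t^\kappa\rangle .$$

The regret is therefore at most

$$\varepsilon T+2\,(15\varepsilon T+2n/B)+4BH^d\rho\sqrt{\alpha T\ln|\Theta|}.$$

We have $H\le\Delta^2$, and each of $B$, $\rho$, $1/\varepsilon$ and $\ln n$ is at most $\Delta$. Since $T\ge\alpha n\Delta^{C_0d}$, both $4n/B$ and the last term are at most $\varepsilon T$ when $C_0$ is large. The total is at most $33\varepsilon T$. □

## 3 Lower Bounds

Both lower bounds hold with full information, and both use a standard encoding. There is one action for each variable and one extra action $o$. An ordering selects $o$ from $\{o\}\cup S$ exactly when it ranks all of $S$ below $o$.

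Call an algorithm *order-sampling* if, in each round, it draws an ordering before seeing $A_t$ and then follows it. This is the class in Theorem 17 of Kleinberg et al. (2010).

The randomized exponential time hypothesis (ETH) states that 3SAT on $N$ variables has no bounded-error algorithm running in time $2^{o(N)}$. By sparsification, the same then holds with $N$ counting clauses (Impagliazzo, Paturi & Zane, 2001).

**Theorem 11** *Assume randomized ETH. There are constants $\varepsilon_0,C_1>0$ such that no order-sampling algorithm has regret at most $\varepsilon_0T$, at a horizon of its choice, in total time $\exp(O(n/\log^{C_1}n))$. This holds even if at most four actions are awake.*

*Proof* Dinur (2007) gives a polynomial-time map from 3CNF formulas of size $N$ to 3CNF formulas of size $N\,\mathrm{polylog}\,N$. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fixed fraction $\gamma_0>0$ of the output clauses. We apply the encoding to the output formula.

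An ordering defines an assignment by setting $w_i=1$ if $i$ is ranked below $o$, and $w_i=0$ otherwise. Every assignment arises in this way. View each clause as a function of three distinct variables. Its violation indicator has the form $\sum_Sa_S\prod_{i\in S}w_i$, where $S$ ranges over their eight subsets and $a_S\in\{0,\pm1\}$.

In each round, draw a clause and one of its subsets $S$ uniformly, and wake $\{o\}\cup S$. Give $o$ the reward $(1-a_S)/2$, and give the other actions $1/2$. An ordering whose assignment violates a fraction $\nu$ of the clauses earns $1/2-\nu/16$ in expectation.

Let $\varepsilon_0=\gamma_0/64$, and suppose the formula is satisfiable. Then the ordering drawn in a uniformly random round has $\mathbb E\nu\le\gamma_0/4$. With probability at least $3/4$ it has $\nu<\gamma_0$, which is impossible for an unsatisfiable input. For large $C_1$, this decides 3SAT in time $2^{o(N)}$. □

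For general algorithms we need an average-case assumption. A $k$-XOR sample consists of independent uniform indices $i_1,\dots,i_k\in[N]$ and a sign $b$. In the *null* case, $b$ is uniform. In the *planted* case, a uniform $w\in\{\pm1\}^N$ is drawn once, and $b$ equals $\prod_jw_{i_j}$, flipped independently with probability $1/4$.

The *noisy XOR hypothesis* states that for all $C'\ge1$ and $c\in(0,1)$ there is a $k$ such that, given $N^{C'}$ samples, every algorithm running in time $\exp(O(N^{1-c}))$ distinguishes the two cases with advantage $o(1)$. This is a weak form of the conjecture that the trade-off in Section 1.2 is optimal.

**Theorem 12** *Assume the noisy XOR hypothesis. For all $C'\ge1$ and $c\in(0,1)$ there is an $\varepsilon>0$ such that no algorithm taking time $\exp(O(n^{1-c}))$ per round has regret at most $\varepsilon T$ at a horizon $T\le n^{C'}$ for all large $n$.*

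*Proof* Take $k$ from the hypothesis for $C'+1$ and $c$, and let $n=N+1$. For each sample, wake $o$ and $i_1,\dots,i_k$. Give $o$ the reward $(1+b)/2$, and give the other actions $1/2$.

In the null case, every algorithm earns $1/2$ per round in expectation.

In the planted case, rank $i$ below $o$ exactly when $w_i=1$. By Jensen's inequality, this ordering selects $o$ with probability at least $2^{-k}$. When it does, its expected reward is $3/4$. So it earns at least $1/2+2^{-k-2}$ per round.

Let $\varepsilon=2^{-k-3}$. Run the learner, and answer "planted" with probability equal to its average reward. This test has advantage at least $2^{-k-3}$, contradicting the hypothesis. □

## 4 Conclusions

Exhaustive search is not needed to compete with the best ordering at a nearly optimal horizon, with either full or bandit feedback. After a short advice string, the choices of an ordering are approximated by a sum of terms that each involve $O(1/\varepsilon)$ local leaders. These terms can be learned separately.

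The main remaining question is whether the exponent $c$ in Corollary 2 can be made independent of $K$. Theorem 12 indicates that $c$ must vanish with $\varepsilon$, but it does not force any dependence on $K$. Ours comes from the $O(\log\log K)$ levels in Lemma 7. It is also open whether the polynomial dependence of $1/c$ on $1/\varepsilon$ can be made logarithmic.
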